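# On the Chvátal Rank of Polytopes in the 0,1 Hypercube that Contain a Given Set of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a proper subset $S$ of $\{0,1\}^n$, let $h(S)$ be the largest Chvátal rank of a polytope lying between $\mathrm{conv}(S)$ and the unit hypercube. We determine $h(S)$, for every $S$, up to a factor $O(\log\log n)$. The estimate is a truncated sum of reciprocals of the small coefficients of an inequality, maximized over the inequalities valid for $S$.

The factor $\log\log n$ cannot be removed from this estimate, and we analyze it separately. For each $s\ge2$, we give graphs whose exclusion from the subgraph induced by the infeasible 0,1 vectors forces the rank to be at most $\log_\varphi\log n+O(1)$, where $\varphi^s=\varphi+1$. For $s=2$ and for $s\ge5$, this bound is sharp up to the additive constant. For example, if every subgraph on the infeasible vectors has average degree at most $16/3$, then the largest possible rank is $\log_\varphi\log n+O(1)$, where $\varphi$ is the golden ratio.

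## 1 Introduction

Let $P\subseteq[0,1]^n$ be a polytope. Its *Chvátal closure* is
$$P'=\{x\in\mathbb R^n:\ ax\ge\lceil\min\nolimits_{y\in P}ay\rceil\text{ for all }a\in\mathbb Z^n\}.$$
Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The *Chvátal rank* of $P$ is the first $t$ for which $P^{(t)}$ is the integer hull of $P$ [2]. Eisenbrand and Schulz [7] bounded it by $O(n^2\log n)$. Rothvoss and Sanità [10] found examples of rank $\Omega(n^2)$, and Del Pia [5] recently proved the matching upper bound $O(n^2)$.

For $S\subseteq\{0,1\}^n$, let $\bar S=\{0,1\}^n\setminus S$, and let $G(\bar S)$ be the subgraph that $\bar S$ induces in the skeleton of the hypercube. Cornuéjols and Lee [4] asked what this graph reveals about the rank of a polytope whose set of 0,1 points is $S$. They obtained the bound 3 when it has no 4-cycle, the bound 4 when it has tree width 2, and the bound $k^2(1+\log k)$ when it has $k\le n$ vertices.

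Benchetrit, Fiorini, Huynh and Weltge [1] bounded the rank by $p+\Delta-1$. Here the *notch* $p$ is the least dimension in which all faces of the hypercube meet $S$, and the *gap* $\Delta$ measures the facet coefficients of $\mathrm{conv}(S)$. They deduced the bound $t+2t^{t/2}$ when $G(\bar S)$ has no subdivision of $K_{t+2}$. They also showed that notch 3 forces rank at most 8, while notch 7 allows rank $\Omega(n/\log n)$.

Each of these conditions on $G(\bar S)$ survives when infeasible vertices are made feasible. Among all bounds on the rank with this monotonicity there is a best one, namely
$$h(S):=\max\{\text{Chvátal rank of }P:\ P\text{ a polytope},\ S\subseteq P\subseteq[0,1]^n\}.$$
In this paper we estimate $h(S)$ for every $S\ne\{0,1\}^n$.

An inequality that is violated somewhere in $[0,1]^n$ can be brought, by complementing variables, permuting them and scaling, to the *normal form*
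$$wx\ge1,\qquad 0\le w_1\le\dots\le w_n .$$
Let $r$ be the number of coefficients smaller than $1/3$, and $m$ the number smaller than $1/2$. Define
$$\Phi(w):=1+\sum_{i=1}^r\min\{i,1/w_i\},\qquad \Phi^+(w):=\Phi(w)+r\log\log\frac{4m}{r},$$
where the last term is 0 if $r=0$. Let $\Phi(S)$ and $\Phi^+(S)$ be the suprema of these quantities over the normal forms of inequalities valid for $S$. In Section 3 we prove that, with absolute constants $c,C>0$,
$$c\,\Phi(S)\ \le\ h(S)\ \le\ C\,\Phi^+(S)\ \le\ 2C\,\Phi(S)\log\log 4n .$$
The case $S=\emptyset$ consists of the known quadratic bounds of [5, 10].

In Section 4 we show that a doubly logarithmic term really occurs. Let $D(s,k)$ be the family of subsets of $\{1,\dots,k\}$ that have at most two elements, or have three elements and meet $\{1,\dots,s\}$. We use the same symbol for the subgraph of the hypercube induced by this family. For $s\ge2$, let $\varphi_s\in(1,2)$ be the root of $x^s=x+1$. We prove that excluding one graph $D(s+1,k)$ from $G(\bar S)$ bounds the rank by
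$$\log_{\varphi_s}\log n+O_k(1).$$
For $s=2$ and $s\ge5$, subsets $\bar S$ of $D(s,n)$ attain this bound up to an additive constant. Excluding $D(2,k)$ gives a bound independent of $n$. We do not determine the leading constant for $s=3,4$, and we do not obtain a formula for $h(S)$ that is accurate to a constant factor for every $S$.

Section 5 contains applications. The bound $t+2t^{t/2}$ of [1] becomes a tight $\Theta(t^2)$. The bound $k^2(1+\log k)$ of [4] becomes $O(k^{1/3}\log\log k)$, with the correct exponent. We also find the threshold on the maximum average degree of $G(\bar S)$ below which the rank is bounded.

## 2 Preliminaries

### 2.1 Notation

Let $N=\{1,\dots,n\}$. We call its elements *items*, identify subsets $A\subseteq N$ with 0,1 vectors, and write $a(A)=\sum_{i\in A}a_i$. An inequality $ax\ge b$ is *integral* if $(a,b)\in\mathbb Z^{n+1}$. Logarithms are to base 2 unless indicated otherwise, $\log^+=\max\{0,\log\}$, and $1/0=\infty$. The distance from $\xi\in\mathbb R$ to the nearest integer is $\langle\xi\rangle$.

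The Chvátal closure is monotone and commutes with the symmetries of the hypercube. Every polytope in $[0,1]^n$ lies in a rational one with the same 0,1 points, so we may assume rationality when proving upper bounds. For a face $F$ of a rational polytope $P$, we have $F'=F\cap P'$ [11].

An inequality in normal form is *spanned* if it is tight at $n$ linearly independent 0,1 vectors. As observed in [1], every set $\mathrm{conv}(S)$ is described by $0\le x\le1$ and inequalities whose normal forms are spanned. Indeed, if $S\neq\emptyset$, taking pyramids repeatedly makes $\mathrm{conv}(S)$ a face of a full-dimensional 0,1 polytope, whose facet hyperplanes can be used. If $S=\emptyset$, use $x_1\ge1$ and $1-x_1\ge1$.

### 2.2 Two lemmas on Chvátal closures

The first lemma abstracts a double induction of Eisenbrand and Schulz [7]. The idea of replacing the dimension by a bound on $\sum_i x_i$ appears in Eisenbrand, Fiorini, Rohwedder and Wei [6, Lemma 9].

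**Lemma 1.** *Let $P\subseteq[0,1]^n$ be a rational polytope, and let $L,\gamma_1,\dots,\gamma_K$ be positive integers. Let $\mathcal F_0=\emptyset,\mathcal F_1,\dots,\mathcal F_K$ be families of integral inequalities. Assume that each of these inequalities holds at the 0,1 points of $P$ and at all $x\in[0,1]^n$ with $\sum_ix_i\ge L$. Assume also that every $x\in P$ satisfying $\mathcal F_{k-1}$ violates each member of $\mathcal F_k$ by at most $\gamma_k$. Then $\mathcal F_K$ is valid after $2\sum_k\gamma_k+2L\max_k\gamma_k$ rounds.*

*Proof.* Let $\gamma=\max_k\gamma_k$ and $t(k,j)=2(\gamma_1+\dots+\gamma_k)+2(L-j)\gamma$. We claim that, if $|A|=j\le L$, then $\mathcal F_k$ is valid on the face of $P^{(t(k,j))}$ where $x_i=1$ for all $i\in A$. This is clear if $k=0$ or $j=L$.

Otherwise, let $R$ be the corresponding face after $t(k,j)-2\gamma_k$ rounds, and take $ax\ge b$ in $\mathcal F_k$. By the cases $(k-1,j)$ and $(k,j+1)$, we have $ax\ge b-\gamma_k$ on $R$, and $ax\ge b$ at the points of $R$ that have a further coordinate equal to 1.

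On the face $R\cap\{ax=b-\gamma_k\}$ we therefore have $x_i<1$ for all $i\notin A$. Its closure is thus contained in the single point $A$. The face has no integer point, so its closure is empty. Hence $ax>b-\gamma_k$ on $R'$, and $ax\ge b-\gamma_k+1$ on $R''$. Applying this argument $\gamma_k$ times proves the claim. The lemma is the case $(K,0)$. $\square$

For lower bounds we follow a point along a segment, as in [3] and in the method of critical vectors of [10].

**Lemma 2.** *Let $T$ be the set of 0,1 points of a polytope $P$, let $y\in\mathrm{conv}(T)$, and let $0<\varepsilon'<\varepsilon<1$. If $(1-\varepsilon)y\in P$ and $(1-\varepsilon')y\notin P'$, then some integral inequality $ax\ge b$ valid for $T$ satisfies*
$$1\le b\le ay<\frac1{\varepsilon-\varepsilon'}\qquad\text{and}\qquad ay-b<\varepsilon'\,ay .$$

*Proof.* A Chvátal cut $ax\ge b$ violated by $(1-\varepsilon')y$ satisfies $(1-\varepsilon')ay<b\le ay$. Thus $ay>0$ and $b>0$. It also satisfies $b-1<(1-\varepsilon)ay$, so $(\varepsilon-\varepsilon')ay<1$. $\square$

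### 2.3 Sparse linear systems

Part (i) of the next lemma is the familiar half-integrality of systems with two variables per constraint; see, for example, [9].

**Lemma 3.** *Let $(u,z)$, with $z\in\mathbb R^q$, solve a square nonsingular system $Yu+Zz=v$ with integer data. Assume that every row $Y_e$ of $Y$ has $\|Y_e\|_1\le2$.*

*(i) If $\Delta$ is an integer and $\Delta z$ is integral, then $2\Delta u$ is integral. This includes the case $q=0$.*

*(ii) If $q\ge1$ and positive numbers $\omega_i$ satisfy $\sum_{e,i}\omega_i|Z_{ei}|\le q$, then $\Delta z$ is integral for some positive integer $\Delta\le27^q/\prod_i\omega_i$.*

*(iii) If $q\ge1$ and $\|Z_e\|_\infty\le4-2\|Y_e\|_1$ for all $e$, then $\Delta z$ is integral for some positive integer $\Delta\le(4q)^{3q}$.*

*Proof.* For (i), put $u'_i=\sin(2\pi\Delta u_i)$. Since $Y(\Delta u)$ is integral, inspection of each row gives $Yu'=0$. The columns of $Y$ are independent, so $u'=0$.

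For (ii) and (iii), suppose that $Y$ has $n_0>2q$ columns. The absolute values of its entries sum to at most $2(n_0+q)<3n_0$, so some column has $\ell_1$-norm 1 or 2. If it has one nonzero entry, delete that row and the column. Otherwise, eliminate the column by replacing its two rows with their sum or difference. The new system is square and nonsingular, has the same $z$ in its solution, and inherits the hypotheses.

We end with a system of order $n_1$, where $q\le n_1\le3q$. Let $\Delta$ be the absolute value of its determinant. In case (iii), every row has $\ell_1$-norm at most $4q$, and Hadamard's inequality gives the result. In case (ii), multiply column $i$ of $Z$ by $\omega_i$. The $\ell_1$-norms of the rows then have average at most 3, so $\Delta\prod_i\omega_i\le3^{n_1}$. $\square$

### 2.4 Simultaneous approximation

We need approximations at almost every scale. They come from a variant of Dirichlet's pigeonhole argument.

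**Lemma 4.** *Let $\theta\in\mathbb R^\rho$ and $\delta_1,\dots,\delta_\rho>0$. Call an integer $B$ good if $\langle B\theta_i\rangle\le\delta_i$ for all $i$. The number of integers $t\ge0$ for which $[2^t,2^{t+1})$ contains no good integer is at most $\sum_i\log^+(1/\delta_i)$.*

*Proof.* Let $M_t$ be the largest size of a subset of $2^t$ consecutive integers in which all differences are good. Then $M_0=1$ and $M_{t+1}\le2M_t$. If $[2^t,2^{t+1})$ contains no good integer, then a set counted by $M_{t+1}$ has diameter less than $2^t$, so $M_{t+1}=M_t$.

On the other hand, take a random translate of a box with sides $\min\{1,\delta_i\}$ in $\mathbb R^\rho/\mathbb Z^\rho$, and count the integers $1\le B\le2^t$ for which $B\theta$ lies in it. This gives $M_t\ge2^t\prod_i\min\{1,\delta_i\}$ for all $t$. Comparing the two estimates proves the lemma. $\square$

A good approximation will let us skip several scales. The next lemma counts the steps that remain.

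**Lemma 5.** *Let $\rho,T$ be positive integers and let $\beta\ge0$. Let $H_0,\dots,H_{T-1}\in\{1,2,\dots,\infty\}$ satisfy $|\{t:H_t\le H\}|\le\rho H+\beta$ for every positive integer $H$. Then there are integers $0=t_0<\dots<t_K=T$ with $t_{k+1}-t_k\le H_{t_k}$ and*
$$K\le\log^+_{\varphi_{\rho+1}}(T/\rho)+O(\rho+\beta).$$
*The first term is $O(\rho\log^+(T/\rho))$, and both implied constants are absolute.*

*Proof.* Write $\varphi=\varphi_{\rho+1}$, so that $\rho\ln\varphi=\ln(1+1/\varphi)\ge\ln(3/2)$. The integers in $[0,T]$ reachable in at most $k$ steps form an interval $[0,q_k]$. Let $K$ be the first index with $q_K=T$. Put $q_{-1}=-1$ and $d_k=q_k-q_{k-1}$, so that $d_0=1$.

If $1\le k<K$ and $q_{k-2}<t\le q_{k-1}$, then $H_t\le q_k-t$. Hence
$$\sum_{t<T}\frac1{H_t}\ \ge\ \sum_{k=1}^{K-1}\ \sum_{j=d_k}^{d_k+d_{k-1}-1}\frac1j\ \ge\ \sum_{k=1}^{K-1}\ln\Big(1+\frac{d_{k-1}}{d_k}\Big).$$
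Let $\mu=1/(1+\varphi)$. The tangent to the convex function $\xi\mapsto\ln(1+e^\xi)$ at $e^\xi=1/\varphi$ gives
$$\ln(1+y)\ge(\rho+\mu)\ln\varphi+\mu\ln y\qquad(y>0).$$
The terms $\ln y$ telescope, so
$$\sum_{t<T}1/H_t\ge(K-1)(\rho+\mu)\ln\varphi-\mu\ln T .$$

The $j$th smallest of the $H_t$ is at least $\max\{1,(j-\beta)/\rho\}$. Comparison with an integral gives
$$\sum_{t<T}1/H_t\le\beta+\rho+\rho\ln^+(T/\rho).$$
Since $\ln T\le\ln^+(T/\rho)+\rho$, we conclude that $K-1\le\log_\varphi^+(T/\rho)+(\beta+2\rho)/\ln(3/2)$. $\square$

## 3 Polytopes containing a given set of vertices

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for every $n$ and every $S\subsetneq\{0,1\}^n$,*
$$c\,\Phi(S)\le h(S)\le C\,\Phi^+(S).$$

All implied constants in this section are absolute.

### 3.1 The upper bound

Fix a spanned inequality $wx\ge1$ in normal form, with parameters $r$, $m$ and $\Phi=\Phi(w)$. Call the items $1,\dots,r$ *small* and the others *large*.

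Let $p$ be the least integer $p\ge3$ such that $p>n$ or $w_p\ge1/p$. If $p>3$, then every $i<p$ is small and contributes $i$ to $\Phi$. A small item $i\ge p$ contributes $1/w_i$. Put
$$\omega_i:=\min\{1/3,\ \max\{w_i,1/p\}\}.$$
These remarks give
$$\omega_i\ge\frac1p,\qquad\sum_{i\in N}\max\{0,\omega_i-w_i\}\le1,\qquad p^2+\sum_{i\le r}\frac1{\omega_i}=O(\Phi).\tag{1}$$

**Lemma 7.** *There is a positive integer $D$ such that $Dw\in\mathbb Z^n$ and $\log D=O(\Phi+r\log(m/r))$, where the last term is 0 if $r=0$.*

*Proof.* The equations $w(A)=1$, over all tight sets $A$, determine $w$. Treat the coefficients equal to $1/3$ or $1/2$ as constants. Call an item *medium* if $1/3<w_i<1/2$ and *heavy* if $w_i>1/2$. A tight set has at most two medium items. If it has a heavy item, then it has no other heavy item and at most one medium item.

For each heavy item, subtract one equation containing it from all the others containing it, and discard that equation. The remaining equations determine the small and medium coefficients. Each has at most two medium unknowns, with coefficients $\pm1$. By (1), a tight set has $\omega(A)\le2$. So the coefficients $Z_{ei}$ of the small unknowns satisfy $\sum_i\omega_i|Z_{ei}|\le4$ in each equation.

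Choose a square nonsingular subsystem, which has at most $m$ rows, and write it in the unknowns $6w_i$. If $r\ge1$, Lemma 3(ii) with weights $r\omega_i/(4m)$ gives $\Delta\le(108m/r)^r/\prod_{i\le r}\omega_i$. If $r=0$, take $\Delta=1$. By Lemma 3(i) and the discarded equations, $12\Delta w$ is integral. The estimate follows from (1). $\square$

We will round only the small coefficients. For each rounding, we derive a whole polyhedron of inequalities at once, by letting the large coefficients vary.

Let $\mathcal A$ be the family of minimal sets $A$ with $w(A)\ge1$. By (1), $\omega(A)\le3$ for all $A\in\mathcal A$. For each $t\ge0$, choose an integer $B_t\in[2^t,2^{t+1})$ that minimizes
$$g_t:=\max_{i\le r}\ \langle B_tw_i\rangle/\omega_i ,$$
with $g_t=0$ if $r=0$. Then $g_t\le p/2$. Lemma 4 gives, for $g>0$,
$$|\{t:g_t>g\}|\le\sum_{i\le r}\log^+\frac1{g\,\omega_i}.\tag{2}$$
Integrating over $g$, we obtain
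$$\sum_{t\ge0}g_t\le\frac1{\ln2}\sum_{i\le r}\frac1{\omega_i}=O(\Phi).\tag{3}$$

Let $t^*=\lceil\log3p\rceil$, so that $B_t\ge6g_t$ for $t\ge t^*$. For such $t$, put $b_t=\lceil B_t-3g_t\rceil$. Fix a nearest integer $\alpha^t_i\ge0$ to $B_tw_i$ for each $i\le r$, and let
$$F_t:=\{a\in\mathbb R^n:\ a_i=\alpha_i^t\ (i\le r),\quad a_i\ge b_t/3\ (i>r),\quad a(A)\ge b_t\ (A\in\mathcal A)\}.$$
If $A\in\mathcal A$ has no large item, its constraint holds automatically, because $\alpha^t(A)$ is an integer that is at least $B_t-3g_t$. If $A$ has three or more large items, its constraint is redundant. Thus $F_t\ne\emptyset$, and Lemma 3(i), applied to the unknowns $3a_i$, shows that $6a$ is integral at each vertex $a$ of $F_t$.

Let $\mathcal F_t$ consist of the inequalities $6ax\ge6b_t$ for these vertices. They are valid for all 0,1 solutions of $wx\ge1$. On $[0,1]^n$ they imply $ax\ge b_t$ for every $a\in F_t$, since the recession directions of $F_t$ are nonnegative.

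**Lemma 8.** *Let $t'\ge t\ge t^*$ and $x\in[0,1]^n$.*

*(i) If $\omega x\ge4$, then $x$ satisfies $\mathcal F_t$.*

*(ii) If $x$ satisfies $\mathcal F_t$, then it violates each member of $\mathcal F_{t'}$ by $O(2^{t'-t}g_t+g_{t'})$.*

*Proof.* Every $a\in F_t$ satisfies $a_i\ge(B_t-3g_t)\omega_i-B_t\max\{0,\omega_i-w_i\}$ for all $i$. Hence $ax\ge\frac12B_t\,\omega x-B_t$. Since $b_t\le B_t$, this proves (i).

For (ii), we may assume $\omega x\le4$, by (i) applied to $t'$. Put $\lambda=B_t/B_{t'}$ and $e=g_t+\lambda g_{t'}$. Then
$$|\alpha^t_i-\lambda\alpha_i^{t'}|\le e\,\omega_i\quad(i\le r),\qquad|b_t-\lambda b_{t'}|\le3e .$$
Given $a'\in F_{t'}$, define $a_i=\alpha_i^t$ for $i\le r$ and $a_i=\lambda a_i'+6e$ for $i>r$. For $i>r$ we have $a_i\ge b_t/3$. If $A\in\mathcal A$ has a large item, then $a(A)\ge\lambda b_{t'}-3e+6e\ge b_t$. So $a\in F_t$.

Moreover, $a\le\lambda a'+18e\,\omega$. It follows that
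$$\lambda a'x\ge b_t-72e\ge\lambda b_{t'}-75e .$$
Dividing by $\lambda$ proves (ii). $\square$

*Proof of the upper bound in Theorem 6.* Let $S\subseteq P\subseteq[0,1]^n$. Every inequality valid for the 0,1 points of $P$ is valid for $S$. By Section 2.1, it suffices to show that a spanned inequality $wx\ge1$ of this kind holds after $O(\Phi^+(w))$ rounds.

We use Lemma 1 with $L=4p$, as permitted by Lemma 8(i). Points of $[0,1]^n$ violate the members of $\mathcal F_{t^*}$ by $O(p)$. If $g_t=0$, then $b_t=B_t$ and $B_tw\in F_t$, so $\mathcal F_t$ implies $wx\ge1$. This settles the case $r=0$.

Let $r\ge1$ and $T=1+\lceil\log D\rceil$, with $D$ from Lemma 7. Then $g_{t^*+T}=0$. Put
$$H_t=\max\{1,\lfloor\log(1/g_{t^*+t})\rfloor\}.$$
By (1) and (2), at most $rH+O(\Phi)$ indices have $H_t\le H$. Lemma 5 gives a chain of scales from $t^*$ to $t^*+T$ whose number of steps is
$$K=O\big(\Phi+r\log^+(T/r)\big)=O(\Phi^+(w)).$$

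A step from $t$ to $t'$ in this chain has $2^{t'-t}g_t\le\max\{1,2g_t\}$. Its violation bound in Lemma 8(ii), rounded up to a positive integer, is therefore $O(1+g_t+g_{t'})$, and this is $O(p)$. By Lemma 1, (1) and (3), the number of rounds needed is
$$O\Big(K+\sum_tg_t+p^2\Big)=O(\Phi^+(w)).\qquad\square$$

### 3.2 The lower bound

As in [10], we use weights that are hard to approximate by short integer vectors. Here we must also control the cardinality of the infeasible sets.

**Lemma 9.** *There is a constant $c_0\in(0,1]$ with the following property. Let $J\ge1$ be an integer, and let $\ell\ge\max\{6,4J\}$ be even. There are a vector $w\in[\frac1{4J},\frac1{2J}]^{18\ell}$ and a convex combination $y$ of 0,1 solutions of $wx=1$ such that*
$$ay-b\ge c_0J$$
*for every integral inequality $ax\ge b$ with $1\le b\le2^{\ell/4}$ that is valid for the 0,1 solutions of $wx\ge1$.*

*Proof.* We first choose $\theta\in2^{-\ell}\mathbb Z\cap[0,1)$ such that
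$$\sum_{j=0}^{\ell-1}\langle2^j\lambda\theta\rangle\ge\frac\ell{80}\qquad\text{for all integers }1\le\lambda\le2^{\ell/4}.\tag{4}$$
Each change between consecutive binary digits of $\lambda\theta\bmod1$ contributes at least $1/4$ to the sum. By the entropy bound for binomial sums, at most $2^{1+0.29\ell}$ strings of $\ell$ bits have at most $\ell/20$ changes. Multiplication by $\lambda$ modulo $2^\ell$ is at most $\lambda$-to-one. So at most $2^{1+0.79\ell}<2^\ell$ values of $\theta$ fail (4).

Let $\theta_j$ be the fractional part of $2^j\theta$. Then $\theta_\ell=0$ and $2\theta_j-\theta_{j+1}\in\{0,1\}$. For each *level* $j=0,\dots,\ell-1$, create six *nodes* with values
$$4,\quad-2,\quad1,\quad0,\quad\theta_j,\quad-2\theta_j .$$
A node of value $v$ consists of three items of weight $(8+v)/(24J)$. Level $j$ has six *relations*, namely the multisets of nodes
$$\{4,4\},\quad\{4,-2,-2\},\quad\{-2,1,1\},\quad\{0,0,0\},$$
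$$\{\theta_j,\theta_j,-2\theta_j\},\quad\{-2\theta_j,\ \theta_{j+1},\ 2\theta_j-\theta_{j+1}\}.$$
Here $2\theta_j-\theta_{j+1}$ means node 0 or node 1 of level $j$, and $\theta_\ell$ means node 0 of level $\ell-1$. A *realization* of a relation is a set of distinct items taken from its nodes, with the indicated multiplicities. Every realization has weight $1/J$.

Choose one of the six types of relation and a parity, uniformly at random. Take a uniformly random realization of the relation of that type at each level of that parity. These $\ell/2\ge2J$ sets are disjoint. Let $y$ be the expectation of the union of $J$ of them, chosen uniformly.

Let $ax\ge b$ be as in the statement, and put $d=a-bw$. Among the $\ell/2$ numbers $d(A)$ given by the realizations, any $J$ have a nonnegative sum. The $J$ smallest include all the negative ones and carry at most half of the positive mass. So the sum of all $\ell/2$ numbers is at least one third of the sum of their absolute values.

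Let $E(\nu)$ be the mean of $d$ on a node $\nu$. Let $\sigma_j$ be the sum of $|\sum_{\nu\in R}E(\nu)|$ over the six relations $R$ of level $j$, and put $\sigma=\sum_j\sigma_j/(6\ell)$. The preceding paragraph and Jensen's inequality give
$$ay-b=dy\ge J\sigma/3 .$$
It remains to show that $\sigma$ cannot be smaller than a suitable positive constant.

The first four relations give $|E(\nu)|=O(\sigma_j)$ for the nodes $4,-2,1,0$ of level $j$. The last two give $|2E(\theta_j)-E(\theta_{j+1})|=O(\sigma_j)$. Summing $2|E(\theta_j)|\le|E(\theta_{j+1})|+O(\sigma_j)$ over $j$, and using the fifth relation again, we obtain
$$\sum_\nu|E(\nu)|=O(\ell\sigma).\tag{5}$$

Put $\mu=b/(8J)$. For a node $\nu$ of value $v$, the integer $a(\nu)$ equals $\mu(8+v)+3E(\nu)$. Let $\nu_0,\nu_1$ be the nodes 0 and 1 of a level with $\sigma_j\le6\sigma$. Then $a(\nu_0)=8\mu+O(\sigma)$, and the integer $\lambda=a(\nu_1)-a(\nu_0)$ equals $\mu+O(\sigma)$. For the node $\nu=\theta_j$, the integer $a(\nu)-a(\nu_0)$ is thus within $3|E(\nu)|+O(\sigma)$ of $\lambda\theta_j$. By (5),
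$$\sum_{j<\ell}\langle\lambda\theta_j\rangle=O(\ell\sigma).$$

If $\sigma$ is small enough, then $0\le\lambda\le b$, and (4) forces $\lambda=0$. Hence $\mu=O(\sigma)$, and (5) gives $\sum_\nu|a(\nu)|=O(\ell\sigma)$. For small $\sigma$, at least $2J$ nodes therefore have $a(\nu)=0$. Their union $A$ has $w(A)\ge1$ and $a(A)=0<b$, a contradiction. $\square$

**Lemma 10.** *There is a constant $\ell^*$ with the following property. Suppose that $w'\ge0$ contains, on disjoint sets of items, the vectors of Lemma 9 for parameters $(J_1,\ell_1),\dots,(J_q,\ell_q)$, where $\ell_1\ge\ell^*$ and $\ell_{k+1}\ge2\ell_k$. Let $T=\{x\in\{0,1\}^n:w'x\ge1\}$. Then some polytope in $[0,1]^n$ whose set of 0,1 points is $T$ has Chvátal rank $\Omega(\sum_kJ_k\ell_k)$.*

*Proof.* Let $F=\mathrm{conv}(T)\cap\{w'x=1\}$. Let $y^k\in F$ be the points from Lemma 9, padded with zeros, and let $P=\mathrm{conv}(T\cup\{y^1/2\})$. The set of 0,1 points of $P$ is $T$.

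We proceed in $q$ phases. At the start of phase $k$, the current closure contains a point $(1-\varepsilon)y$ with $y\in F$ and $2^{-\ell_k/10}\le\varepsilon\le1/2$. The midpoint of this point and $y^k$ is $(1-\varepsilon/2)y'$, where
$$y'=\frac{(1-\varepsilon)y+y^k}{2-\varepsilon}\in F .$$
Replace $(y,\varepsilon)$ by $(y',\varepsilon/2)$. Now every integral inequality valid for $T$ with $1\le b\le2^{\ell_k/4}$ has slack at least $\gamma=c_0J_k/2$ at $y$.

Suppose that $\varepsilon\ge2^{-\ell_k/5}$, and put $\varepsilon'=\varepsilon\gamma/(1+\gamma)\ge\varepsilon e^{-1/\gamma}$. If the next round removed $(1-\varepsilon')y$, Lemma 2 would give an inequality with slack less than $\gamma$ and with
$$1\le b<(1+\gamma)/\varepsilon\le2^{\ell_k/4},$$
provided that $\ell^*$ is large. This is impossible.

Hence we can continue for $\lfloor\gamma(\ell_k/10-1)\ln2\rfloor=\Omega(J_k\ell_k)$ rounds while keeping $\varepsilon\ge2^{-\ell_k/5}$. Since $\ell_{k+1}\ge2\ell_k$, the next phase can then start. The final point still violates $w'x\ge1$. $\square$

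*Proof of the lower bound in Theorem 6.* Let $wx\ge1$ be valid for $S$ and in normal form. A shallow cut at one infeasible vertex shows that $h(S)\ge1$.

If $r$ is large, apply Lemma 10 to one vector with $J=1$ and $\ell=2\lfloor r/36\rfloor$, placed on small items, and give weight 1 to all other items. An infeasible set then consists of at most three small items, so it violates $wx\ge1$. Thus $T\supseteq S$, and $h(S)=\Omega(1+r)$.

For $2^k\le r$, put $\kappa_k=\min\{2^k,1/w_{2^k}\}$. Grouping the indices into intervals $[2^k,2^{k+1})$ gives
$$\Phi(w)\le1+2\sum_k2^k\kappa_k .$$
Set $J_k=\lfloor\kappa_k/256\rfloor$ and $\ell_k=2^{k-6}$. The terms with $J_k=0$ or $\ell_k<\ell^*$ contribute $O(1+r)$ to this sum.

For every other $k$, place the vector of Lemma 9 on $18\ell_k$ items in $(2^{k-1},2^k]$. This is possible because $4J_k\le\ell_k$ and $18\ell_k\le2^{k-1}$. Its entries are at least $1/(4J_k)\ge w_{2^k}$. Keep the weights of the remaining items. The resulting vector satisfies $w'\ge w$, so $T\supseteq S$. By Lemma 10, these terms also sum to $O(h(S))$. Therefore $\Phi(w)=O(h(S))$. $\square$

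## 4 Doubly logarithmic Chvátal rank

In this section, $S$ denotes the set of all 0,1 points of a polytope $P\subseteq[0,1]^n$, and $n\ge2$.

**Theorem 11.** *Let $s\ge1$ and $k\ge s+3$.*

*(i) Suppose that $G(\bar S)$ has no induced subgraph isomorphic to $D(s+1,k)$. Then $P$ has Chvátal rank $O_k(1)$ if $s=1$, and at most $\log_{\varphi_s}\log n+O_k(1)$ if $s\ge2$.*

*(ii) If $s=2$ or $s\ge5$, then for every $n\ge s$ there is a polytope $P$ with $\bar S\subseteq D(s,n)$ and Chvátal rank at least $\log_{\varphi_s}\log n-O_s(1)$.*

Before the proof, we check that the two parts match.

**Remark 12.** *Every subgraph of $D(s,k)$ has average degree at most $6-\frac2{s+1}$, and the average degree of $D(s,k)$ tends to this value as $k\to\infty$.*

*Proof.* Charge each edge to its endpoint of larger cardinality. For each triple, choose one edge that deletes an element of $\{1,\dots,s\}$, and move a fraction $1/(s+1)$ of its charge to the other endpoint. A pair receives at most $s$ such fractions. Every vertex now has charge at most $3-1/(s+1)$, which proves the first assertion. The second holds because the numbers of pairs and triples are asymptotic to $k^2/2$ and $sk^2/2$. $\square$

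Thus the polytopes in (ii) satisfy the hypothesis of (i) once $k$ is large in terms of $s$.

The remark also shows that $\Phi(S)=O(1)$ when $\bar S=D(2,n)$. Indeed, a valid inequality with $r$ small coefficients produces a copy of $D(r,r)$ in $G(\bar S)$, and the average degree of $D(r,r)$ tends to 6. By (ii), the ratio $h(S)/\Phi(S)$ can therefore be of order $\log\log n$.

### 4.1 The upper bound

Implied constants may now depend on $k$. By Theorem 6, we may assume that $n\ge k$. Let $wx\ge1$ be a spanned inequality in normal form that is valid for $S$. Then
$$w_{s+1}+2w_k\ge1,$$
since otherwise every member of $D(s+1,k)$ would be infeasible. In particular, $r<k$.

For $\alpha\in\mathbb R^s_+$, let $C(\alpha)$ be the polyhedron of all $(a,b)\in\mathbb R^{n+1}$ such that $(a_1,\dots,a_s)=\alpha$ and

- $0\le a_{s+1}\le\dots\le a_k$, and $a_k\le a_i$ for all $i>k$;
- $a_{s+1}+2a_k\ge b$;
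- $a(A)\ge b$ for every $A$ with $w(A)\ge1$ that either has at most one item greater than $k$, or consists of two such items and a subset of $\{1,\dots,s\}$.

Any other set $A$ with $w(A)\ge1$ has $a(A)\ge a_{s+1}+2a_k\ge b$. So $ax\ge b$ is valid for $S$ whenever $(a,b)\in C(\alpha)$. It also holds at every $x\in[0,1]^n$ with $\sum_ix_i\ge k+3$, because $3a_k\ge b$.

The polyhedron $C(\alpha)$ is nonempty and pointed, and its recession cone is $C(0)$. Moreover, $(w,1)\in C(w_1,\dots,w_s)$.

Let $\tau(\alpha)$ be the least $t$ such that all inequalities in $C(\alpha)$ are valid for $P^{(t)}$. Then $\tau$ is invariant under positive scaling. Since valid inequalities form a closed cone, $\tau(\alpha)\ge\tau(0)$.

**Lemma 13.** *We have $\tau(0)=O(1)$. For $\alpha\in\mathbb Z^s_+$ and $\alpha'\in\mathbb R^s_+$,*
$$\tau(\alpha)\le\tau(\alpha')+O(1+\|\alpha-\alpha'\|_1).$$
*There is also $\delta_0>0$, depending only on $k$, such that $\tau(\alpha)\le\tau(\alpha')+1$ whenever $\|\alpha-\alpha'\|_1<\delta_0$.*

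*Proof.* Write the constraints of $C(\alpha)$ in the unknowns $u_i=a_i-b/2$, for $i>k$, and $z=(a_{s+1},\dots,a_k,b/2)$. A constraint with two of the $u_i$ does not involve $z$. Every other constraint has at most one $u_i$, and its coefficients on $z$ have absolute value at most 2.

By Lemma 3(iii) and (i), each vertex of $C(\alpha)$ becomes integral after multiplication by a positive integer at most $\Delta=2(4k)^{3k}$. The same holds for a generator of an extreme ray of $C(0)$ with $b>0$, normalized by the additional equation $b/2=1$.

The rays with $b\le0$ are valid for the hypercube. The other integral generators are violated on it by at most $2\Delta$. Lemma 1, with one family, gives $\tau(0)=O(1)$.

Let $\delta=\|\alpha-\alpha'\|_1$ and $(a,b)\in C(\alpha)$. Replacing $\alpha$ by $\alpha'$ and $b$ by $b-\delta$ gives a point of $C(\alpha')$. Hence $ax\ge b-2\delta$ holds after $\tau(\alpha')$ rounds. At that time, the integral multiples of the vertices of $C(\alpha)$ are violated by at most $2\Delta\delta$, and $C(0)$ is already valid. If $2\Delta\delta<1$, one more round suffices. In general, Lemma 1 shows that $O(1+\delta)$ more rounds suffice. $\square$

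*Proof of Theorem 11(i).* We must bound $\tau(w_1,\dots,w_s)$. If $w_s=0$ or $s=1$, this vector is zero or a multiple of $(1)$, and Lemma 13 gives the bound $O(1)$.

Otherwise, put $\theta_i=w_i/w_s$ for $i<s$. Choose an integer $B_t\in[2^t,2^{t+1})$ that minimizes $g_t=\max_{i<s}\langle B_t\theta_i\rangle$. Let $\alpha^t\in\mathbb Z_+^s$ be a nearest integer vector to $B_t(\theta,1)$. Then $\tau(\alpha^0)=O(1)$. Since $r<k$, Lemma 7 gives a positive integer $T=O(\log n)$ with $g_T=0$. So $\alpha^T$ is a positive multiple of $(w_1,\dots,w_s)$.

Fix a positive integer $\kappa$ with $3s2^{-\kappa}<\delta_0$, and put
$$H_t=\max\{1,\lfloor\log(1/g_t)\rfloor-\kappa\}.$$
By Lemma 4, at most $(s-1)H+O(1)$ indices have $H_t\le H$. Lemma 5, with $\rho=s-1$, gives a chain from 0 to $T$ with at most $\log_{\varphi_s}\log n+O(1)$ steps.

For a step from $t$ to $t'$, we have
$$\Big\|\alpha^{t'}-\frac{B_{t'}}{B_t}\alpha^t\Big\|_1\le s\,(g_{t'}+2^{H_t+1}g_t).$$
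We may stop the chain at the first $t$ with $g_t=0$, so $H_t$ is finite here. The right side is always at most $3s$. It is less than $\delta_0$ if both $g_t$ and $g_{t'}$ are at most $2^{-\kappa-1}$, and Lemma 4 shows that this is the case for all but $O(1)$ steps. By Lemma 13, each exceptional step costs $O(1)$ rounds, and each other step costs at most one. $\square$

### 4.2 The lower bound

Implied constants may now depend on $s$. Let
$$\beta^*=(1,1)\ \text{ if }s=2,\qquad\beta^*=(48,72,84,90,91,\dots,91)\in\mathbb Z^s\ \text{ if }s\ge5 .$$

**Lemma 14.** *Let $s=2$ or $s\ge5$. There are an open cone $U$ containing $\beta^*$ and a constant $C_0\ge1$ with the following property. For every $\beta\in U\cap\mathbb Z^s$, there are $n=O(\|\beta\|_1)$, a vector $w\in(0,1)^n$, and a convex combination $y$ of 0,1 solutions of $wx=1$ such that:*

*(i) $(w_1,\dots,w_s)$ is a positive multiple of $\beta$;*

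*(ii) every set $A$ with $w(A)<1$ belongs to $D(s,n)$;*

*(iii) every inequality $ax\ge b$ valid for the 0,1 solutions of $wx\ge1$ satisfies $|a_j-bw_j|\le C_0(ay-b)$ for $j=1,\dots,s$.*

*Proof.* Multiplying $\beta$ by 3, we may assume that its entries are divisible by 3. Put $\ell_0=\beta_1+\beta_2$ if $s=2$, and $\ell_0=(\beta_1+\dots+\beta_4)/3$ if $s\ge5$. Let $\ell_j=\ell_0-\beta_j$ for $1\le j\le s$. For $s\ge5$ and a narrow cone $U$, the vector $(\ell_0,\dots,\ell_s)$ is nearly proportional to
$$(98,50,26,14,8,7,\dots,7).\tag{6}$$

Give item $j\le s$ the weight $\beta_j/(3\ell_0)$. For each $u=0,\dots,\ell_0$, add three items with *label* $u$ and weight $(\ell_0+u)/(3\ell_0)$. Any three labeled items have total weight at least 1, and the four lightest items have total weight exactly 1. This proves (i) and (ii).

The following types of sets have weight 1:

- for each $j=0,\dots,s$: two items with labels $u$ and $\ell_j-u$, where $0\le u\le\ell_j$, together with item $j$ if $j\ge1$;
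- if $s=2$: the three items with label 0;
- if $s=2$: items 1 and 2 together with an item with label $\ell_0$;
- if $s\ge5$: the set $\{1,2,3,4\}$.

Choose a type, then $u$ where applicable, and then distinct items with the required labels, all uniformly at random. Let $y$ be the expectation of the resulting set.

Let $ax\ge b$ be valid, and put $\eta=ay-b$, $d=a-bw$ and $d_0=0$. Let $E(u)$ be the mean of $d$ over the items with label $u$. Call a pair $(\ell,\lambda)$, with $\ell\in\{0,\dots,\ell_0\}$, *balanced* if the numbers
$$R_{\ell,\lambda}(u):=E(u)+E(\ell-u)+\lambda$$
satisfy $\sum_{u=0}^\ell|R_{\ell,\lambda}(u)|=O(\eta\ell_0)$. Every set of weight 1 has $d(A)\ge0$, and $dy=\eta$. Hence all the pairs $(\ell_j,d_j)$ are balanced. We will apply each of the following two rules a bounded number of times.

*Rule 1. If $(\ell,\lambda)$ and $(\ell',\lambda')$ are balanced and $\ell'\le\ell\le2\ell'$, then $(2\ell'-\ell,2\lambda'-\lambda)$ is balanced.*

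This follows from the identity
$$R_{2\ell'-\ell,\,2\lambda'-\lambda}(u)=R_{\ell',\lambda'}(u)-R_{\ell,\lambda}(\ell'-u)+R_{\ell',\lambda'}(\ell-\ell'+u).$$

*Rule 2. If $(\ell,\lambda)$, $(\ell',\lambda')$ and $(\ell'',\lambda'')$ are balanced and $\ell',\ell''<\ell\le\ell'+\ell''$, then*
$$(\ell-\ell'')(\lambda-\lambda')-(\ell-\ell')(\lambda-\lambda'')=O(\eta\ell_0).$$

This is an averaged relative of the periodicity theorem of Fine and Wilf [8]. To prove it, put $p=\ell-\ell'$ and $q=\ell-\ell''$, so that $q\le\ell'$ and $p\le\ell''$. For $0\le u\le\ell'$,
$$E(u+p)-E(u)=\lambda'-\lambda+R_{\ell,\lambda}(u+p)-R_{\ell',\lambda'}(u).$$
There is a similar formula for $E(u+q)-E(u)$. Substituting both into
$$\sum_{u=0}^{q-1}\big(E(u+p)-E(u)\big)=\sum_{u=0}^{p-1}\big(E(u+q)-E(u)\big)$$
proves the rule.

Suppose that $s=2$. Then $\ell_0=\ell_1+\ell_2$, and Rule 2 gives $\beta_2d_1-\beta_1d_2=O(\eta\ell_0)$. The two additional types give $E(0)=O(\eta)$ and $0\le d_1+d_2+E(\ell_0)=O(\eta)$. To control $E(\ell_0)$, we include one more type in the definition of $y$ in this case: a pair of items with labels $0$ and $\ell_0$. This changes only the constants above, and gives $E(0)+E(\ell_0)=O(\eta)$. Thus $d_1+d_2=O(\eta)$. Together with the conclusion of Rule 2, this yields $d_1,d_2=O(\eta)$.

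Suppose that $s\ge5$. Let $\Lambda$ be the affine function with $\Lambda(\ell_4)=d_4$ and $\Lambda(\ell_5)=d_5$. By Rule 2, every balanced pair $(\ell,\lambda)$ with $\ell_4-\ell_5\le\ell<\ell_4$ satisfies $\lambda=\Lambda(\ell)+O(\eta)$. This applies to $(\ell_j,d_j)$ for $j\ge6$. By Rule 1, it also applies to
$$(2\ell_{j+1}-\ell_j,\ 2d_{j+1}-d_j),\qquad j=3,2,1,0,$$
since on the scale of (6) the first coordinate is close to 2. Taking these four values of $j$ in order, we obtain $d_j=\Lambda(\ell_j)+O(\eta)$ for all $j=0,\dots,s$.

As $d_0=0$, there is a real number $\xi$ with $d_j=\xi\beta_j+O(\eta)$ for $j\ge1$. The set $\{1,2,3,4\}$ gives $d_1+\dots+d_4=O(\eta)$. Hence $\xi\ell_0=O(\eta)$, and $d_j=O(\eta)$ for all $j$. $\square$

*Proof of Theorem 11(ii).* We choose $\beta$ by a recurrence of the kind used in multidimensional continued fractions. The vector $\beta^*$ is primitive, so $\mathbb Z^s$ has a basis $\nu_1,\dots,\nu_s$ with $\nu_1\beta^*=1$ and $\nu_j\beta^*=0$ for $j\ge2$. Fix a large integer $M\ge8C_0$, and define
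$$\nu_{j+s}=\nu_j-M\|\nu_j\|_1\,\nu_{j+1}\qquad(j\ge1).$$
Any $s$ consecutive vectors form a basis of $\mathbb Z^s$. The numbers $\zeta_j=\log(2M\|\nu_j\|_1)$ satisfy $\zeta_{j+s}\le\zeta_j+\zeta_{j+1}$, so $\zeta_j=O(\varphi_s^{\,j})$.

Given $K\ge s$, let $\beta\in\mathbb Z^s$ solve $\nu_{K+1}\beta=\dots=\nu_{K+s}\beta=1$. For $j\le K$,
$$\nu_j\beta=\nu_{j+s}\beta+M\|\nu_j\|_1\,\nu_{j+1}\beta .$$
Backward induction shows that these numbers are positive and that
$$M\|\nu_j\|_1\le\frac{\nu_j\beta}{\nu_{j+1}\beta}\le2M\|\nu_j\|_1\qquad(1\le j\le K).\tag{7}$$
In particular, $\beta/(\nu_1\beta)=\beta^*+O(1/M)$, with a constant independent of $M$ and $K$. So $\beta\in U$ if $M$ is large enough. Also, by (7), $\log\|\beta\|_1=O(\varphi_s^K)$.

Take $w$ and $y$ from Lemma 14, and let $S$ be the set of 0,1 solutions of $wx\ge1$. Put $e_j=\nu_j(w_1,\dots,w_s)>0$ and $\varepsilon_j=4e_j$. By (7), $e_j\ge M\|\nu_j\|_1e_{j+1}$ for $j\le K$, and $\varepsilon_2\le4/M\le1/2$. Let
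$$P=\mathrm{conv}\big(S\cup\{(1-\varepsilon_2)y\}\big).$$

We claim that $(1-\varepsilon_j)y\in P^{(j-2)}$ for $2\le j\le K+1$. Suppose that this holds for some $j\le K$ and fails for $j+1$. Lemma 2 gives an integral inequality $ax\ge b$ valid for $S$ with
$$1\le b<2/\varepsilon_j,\qquad ay-b<2\varepsilon_{j+1}b .$$
Thus $0<be_j<1/2$. By Lemma 14(iii),
$$|\nu_j(a_1,\dots,a_s)-be_j|<8C_0\|\nu_j\|_1e_{j+1}b\le be_j .$$
The integer $\nu_j(a_1,\dots,a_s)$ then lies strictly between 0 and 1. This contradiction proves the claim.

Hence $P$ has rank at least $K$, and its dimension is at most $2^{O(\varphi_s^K)}$. Adding coordinates fixed at zero preserves the rank, but we must also keep $\bar S\subseteq D(s,n)$. To do so, add items of weight 1 to $w$ and zeros to $y$ before forming $P$. This preserves (i)–(iii) of Lemma 14. For large $n$, we can therefore take $K=\log_{\varphi_s}\log n-O(1)$. For bounded $n$, the hypercube itself satisfies the statement. $\square$

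## 5 Implications for the graph of infeasible vertices

A *ball of dimension $d$ and radius $j$* consists of the vertices of a $d$-dimensional face of the hypercube that lie within Hamming distance $j$ of one vertex of that face. Let $b(S)$ be the largest product $jd$ over the balls contained in $\bar S$ with $3\le j\le d$. Put $b(S)=1$ if there is no such ball.

**Corollary 15.** *For every $S\subsetneq\{0,1\}^n$, we have $h(S)=\Omega(b(S))$ and $h(S)=O(b(S)\log2n)$.*

*Proof.* Given a ball in $\bar S$, complement variables so that its center is 0. Give weight $1/(j+1)$ to its $d$ coordinates and weight 1 to the others. The resulting inequality is valid for $S$ and has $\Phi\ge jd/2$.

Conversely, let $wx\ge1$ be valid and in normal form. For $3\le i\le r$, put $\kappa_i=\min\{i,1/w_i\}$. The first $i$ coordinates carry an infeasible ball of radius $\max\{3,\lceil\kappa_i\rceil-1\}$. Hence $\kappa_i\le2b(S)/i$ and $r=O(b(S))$. Both bounds now follow from Theorem 6. $\square$

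In the remaining corollaries, $S$ is the set of 0,1 points of the polytope.

**Corollary 16.** *Over all dimensions, the largest Chvátal rank of a polytope in the hypercube for which $G(\bar S)$ contains no subdivision of $K_{t+2}$ is $\Theta(t^2)$.*

*Proof.* As noted in [1], the subsets of size at most two of the first $m$ items form a subdivision of $K_{m+1}$ in $G(\bar S)$. So $r\le m\le t$ for every valid inequality, and $\Phi^+(S)=O(t^2)$. Conversely, the $t$-dimensional hypercube has maximum degree $t$, and $h(\emptyset)=\Omega(t^2)$ in that dimension. $\square$

**Corollary 17.** *If $|\bar S|\le k$, where $k\ge4$, then the Chvátal rank is*
$$O\big(\min\{k^{1/3}\log\log k,\ n\log k\}\big).$$
*For every $k\ge4$, some polytope with $|\bar S|\le k$ has rank $\Omega(k^{1/3})$.*

*Proof.* Consider a valid inequality in normal form. Counting infeasible singletons, triples and quadruples shows that $m\le k$, that $r=O(k^{1/3})$, and that $O(k^{1/4})$ coefficients are smaller than $1/4$. With $\kappa_i=\min\{i,1/w_i\}$, the first $\lceil\kappa_i\rceil-1$ coordinates span an infeasible face, so $\kappa_i=O(\log k)$. Therefore
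$$\Phi\le1+4r+O(k^{1/4}\log k)\qquad\text{and}\qquad\Phi=O(n\log k).$$
The additional term in $\Phi^+$ is both $O(r\log\log k)$ and $O(n)$. This proves the upper bound. For the lower bound, apply Corollary 15 to a ball of radius 3. $\square$

**Corollary 18.** *Fix $0\le d<6$. Let $\rho_d(n)$ be the largest Chvátal rank of a polytope in $[0,1]^n$ such that every subgraph of $G(\bar S)$ has average degree at most $d$. If $d<16/3$, then $\rho_d(n)=O_d(1)$. Otherwise, with $s=\lfloor2/(6-d)\rfloor-1$,*
$$\log_{\varphi_2}\log n-O(1)\ \le\ \rho_d(n)\ \le\ \log_{\varphi_s}\log n+O_d(1).$$
*If $16/3\le d<11/2$ or $17/3\le d<6$, then $\rho_d(n)=\log_{\varphi_s}\log n+O_d(1)$.*

*Proof.* By Remark 12, all graphs $D(j,k)$ with a given $j$ satisfy the condition on the average degree if and only if $d\ge6-2/(j+1)$. Now apply Theorem 11. The two ranges in the last assertion correspond to $s=2$ and $s\ge5$. $\square$

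## References

[1] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge, Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank, *Mathematics of Operations Research 43* (2018) 718–725.

[2] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics 4* (1973) 305–337.

[3] V. Chvátal, W. Cook, and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications 114/115* (1989) 455–499.

[4] G. Cornuéjols and D. Lee, On some polytopes contained in the 0,1 hypercube that have a small Chvátal rank, *Mathematical Programming 172* (2018) 467–503.

[5] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210 (2026).

[6] F. Eisenbrand, S. Fiorini, L. Rohwedder, and J. Wei, Polyhedral extended formulations that approximate the Gomory closure for packing problems, arXiv:2607.09222 (2026).

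[7] F. Eisenbrand and A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1 cube, *Combinatorica 23* (2003) 245–261.

[8] N.J. Fine and H.S. Wilf, Uniqueness theorems for periodic functions, *Proceedings of the American Mathematical Society 16* (1965) 109–114.

[9] D.S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Mathematical Programming 62* (1993) 69–83.

[10] T. Rothvoss and L. Sanità, 0/1 polytopes with quadratic Chvátal rank, IPCO, *LNCS 7801* (2013) 349–361.

[11] A. Schrijver, On cutting planes, *Annals of Discrete Mathematics 9* (1980) 291–296.
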